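\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\AN}{\mathrm{an}}
\newcommand{\da}{\rightsquigarrow}
\newcommand{\dna}{\not\rightsquigarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Definite Non-Ancestral Relations from a Single Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal model given by a directed acyclic graph, a variable that destroys a d-separation when conditioned on is not an ancestor of any variable involved. Chen, Drton and Shojaie turn this rule into an algorithm that learns definite non-ancestral relations. We prove their correctness theorem, under its original hypotheses, by rerouting one path at one node. The proof uses only the definition of d-separation, with no moral graph and no lemma on joining paths. Separately, we derive their graphical characterization of definite ancestral and non-ancestral relations from the Verma--Pearl criterion alone.
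\end{abstract}

\section{Introduction}

Conditional independences determine a causal directed acyclic graph (DAG) at best up to Markov equivalence. It is therefore natural to ask which causal statements hold throughout an equivalence class. Chen, Drton and Shojaie \cite{CDS} study \emph{definite non-ancestral} (DNA) relations, which say that one node is an ancestor of another in no member of the class. Their main theorem \cite[Theorem~1]{CDS} states that a simple testing procedure reports only true DNA relations, under a weak form of faithfulness. Their specialized algorithms and applications build on this result.

In this note we simplify the proof. Its graphical core is that a set $S$ that d-separates $x$ and $y$ still does so after adding an ancestor $z$ of $S\cup\{x,y\}$. By symmetry, $z$ may be taken to be an ancestor of $S\cup\{y\}$. We follow a path that is open given $S\cup\{z\}$ until it first enters
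\[
Y=\AN(y)\setminus\AN(S),
\]
and then follow arrows to $y$. The first piece lies outside $Y$ and the second lies inside it. This one fact shows both that the result is a path and that it is open given $S$.

The graphical statement is well known \cite{PR,R96,SMR,CH}, and the proofs we know fall into three groups.
\begin{itemize}
\item The arguments in \cite[Lemma~2]{CH} and \cite[Lemma~2]{CDS} first obtain open paths from both endpoints to $z$ or to a collider above it. They then treat ancestors of $S$ and ancestors of the endpoints separately, and glue paths together. A complete version must also handle overlapping pieces, and paths on which $z$ opens several colliders.
\item Richardson \cite[Lemma~11]{R96} cuts the path at two colliders and reroutes both ends. This leaves three pieces to be joined into a path.
\item Moral graphs give a very short deduction \cite[Appendix~A]{DD}. It rests on the equivalence of moralization and d-separation \cite{LDLL}, whose proof has to do the rerouting.
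\end{itemize}
Richardson's proof is the closest to ours. The idea of cutting at an ancestor of an endpoint that is not an ancestor of $S$ appears there. Adding one node at a time and appealing to symmetry appears in Pearl and Robins \cite[Lemma~1]{PR}. What we add is to combine these and to cut at the first \emph{node} in $Y$, whether or not it is a collider. The earlier proofs are already short. Ours removes their second cut, their auxiliary connections to $z$, their separate treatment of $S$, and the repair of overlaps.

We also reprove the other principal graphical result of \cite{CDS}, the characterization of definite relations in their Lemma~1. This part is independent of the main theorem, whose complete proof is Appendix~\ref{app:main}.

\section{Graphical preliminaries}

Let $G$ be a DAG on a finite set $V$. A \emph{path} is a sequence of distinct nodes in which consecutive nodes are adjacent. We write $\AN(G,W)$, or $\AN(W)$, for the set of nodes with a directed path to some node of $W$. Paths of length zero count, so $W\subseteq\AN(W)$. We omit braces around single nodes.

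An interior node of a path is a \emph{collider} if both of its edges on the path point into it, and a \emph{non-collider} otherwise. A path between $x,y\notin S$ is \emph{open given $S$} if its colliders lie in $\AN(S)$ and its non-colliders lie outside $S$. If no such path exists, $S$ \emph{d-separates} $x$ and $y$. The \emph{Markov equivalence class} $[G]$ consists of the DAGs on $V$ with the same d-separations as $G$.

\section{Definite Relations}

\begin{definition}[Definite relations \cite{CDS}]
We write $u\da W$ if $u\in\AN(G',W)$ for every $G'\in[G]$, and $u\dna W$ if $u\in\AN(G',W)$ for no $G'\in[G]$. A statement $u\dna v$ is a DNA relation.
\end{definition}

\subsection{Relations from d-separations}

The following lemma is all that the main theorem needs.

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $x,y,z$ be distinct nodes of a DAG, let $S\subseteq V\setminus\{x,y,z\}$, and suppose $z\in\AN(S\cup\{x,y\})$. If some path between $x$ and $y$ is open given $S\cup z$, then some path between them is open given $S$.
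\end{lemma}

Adding nodes one at a time gives the same statement for any set of ancestors, which is the form in \cite{R96}.

\subsection{Relations from CPDAGs}

An edge that has the same direction in every member of $[G]$ is a \emph{definite arrow}. The completed partially directed acyclic graph (CPDAG) shows these arrows and leaves the other edges undirected. A path $(v_0,\ldots,v_m)$ is \emph{possibly directed} if it has no definite arrow $v_i\leftarrow v_{i+1}$. It is \emph{unshielded} if $v_{i-1}$ and $v_{i+1}$ are non-adjacent for all $0<i<m$. An unshielded path on three nodes is an \emph{unshielded triple}, and it is a \emph{v-structure} if its middle node is a collider. A \emph{clique} is a possibly empty set of pairwise adjacent nodes, and a \emph{sink} is a node without children.

Here we use one published result, the criterion of Verma and Pearl \cite{VP}: \emph{two DAGs on the same nodes are Markov equivalent if and only if they have the same adjacencies and the same v-structures.}

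\begin{lemma}[Definite arrows into a clique]\label{lem:clique}
Every nonempty clique $K$ has a nonempty subset $K_0$ with the following property. If $w\da K$ and $w\notin K_0$, then every edge between $w$ and $K_0$ is a definite arrow out of $w$.
\end{lemma}

\begin{corollary}[{\cite[Lemma~1]{CDS}}]\label{cor:cpdag}
For distinct nodes $u,v$, let $A_{uv}$ be the set of second nodes of unshielded possibly directed paths from $u$ to $v$.
\begin{itemize}
\item[(i)] We have $u\da v$ exactly when $A_{uv}$ is not a clique or receives a definite arrow from $u$.
\item[(ii)] We have $u\dna v$ exactly when no path from $u$ to $v$ is possibly directed.
\end{itemize}
\end{corollary}

Fang et al.\ \cite[Theorem~1]{Fang} prove (i) with chordless paths in place of unshielded ones, and review the earlier history of both parts. The proof in \cite{CDS} invokes an orientation algorithm based on Meek's rules \cite{Meek} for (i), and a lemma on shortening possibly directed paths \cite{Zhang} for (ii). Lemma~\ref{lem:clique} replaces both. Its proof begins by substituting an equivalent DAG on an ancestral set, an operation found in Byrne and Dawid \cite{BD} and in Armen and Evans \cite{AE}.

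\section{Learning DNA relations}

We now state the main theorem in the setting of \cite{CDS}. For a distribution $\mathbb P$ of variables indexed by $V$, let $\Omega_0(\mathbb P)$ be the set of triples $(x,y,S)$ such that $x$ and $y$ are conditionally independent given $S$.

\begin{definition}[Markov property]
$\mathbb P$ is Markov to $G$ if $(x,y,S)\in\Omega_0(\mathbb P)$ whenever $S$ d-separates $x$ and $y$ in $G$.
\end{definition}

\begin{definition}[DNA-faithfulness \cite{CDS}]
Let $\Omega\subseteq\Omega_0(\mathbb P)$, and let $\bar\Omega$ be a set of triples disjoint from $\Omega_0(\mathbb P)$. Then $\mathbb P$ is DNA-faithful to $G$ with respect to $(\Omega,\bar\Omega)$ if, for all distinct $x,y,z$ and all $S\subseteq V\setminus\{x,y,z\}$,
\[
(x,y,S)\in\Omega\ \text{ and }\ (x,y,S\cup z)\in\bar\Omega
\quad\Longrightarrow\quad S\text{ d-separates $x$ and $y$ in }G.
\]
\end{definition}

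Let $\mathcal A$ be any constraint-based algorithm, and let $\Omega_{\mathcal A}\subseteq\Omega_0(\mathbb P)$ be the independences it finds. Algorithm~\ref{alg:dna} tries to destroy each of them by conditioning on one more node. The dependences it finds form the set
\[
\bar\Omega_{\mathcal A}=\{(x,y,S\cup z):(x,y,S)\in\Omega_{\mathcal A},\ z\notin S\cup\{x,y\}\}\setminus\Omega_0(\mathbb P).
\]

\begin{algorithm}[ht]
\caption{The DNA-learning procedure of \cite{CDS}}\label{alg:dna}
Obtain $\Omega_{\mathcal A}$ from $\mathcal A$ and set $D\gets\varnothing$\;
\For{$(x,y,S)\in\Omega_{\mathcal A}$ \textnormal{and} $z\notin S\cup\{x,y\}$}{
\If{$(x,y,S\cup z)\notin\Omega_0(\mathbb P)$}{add $z\dna t$ to $D$ for each $t\in S\cup\{x,y\}$\;}}
\Return $D$\;
\end{algorithm}

\begin{theorem}[{Correctness of DNA learning \cite[Theorem~1]{CDS}}]\label{thm:main}
If $\mathbb P$ is Markov to $G$ and DNA-faithful to $G$ with respect to $(\Omega_{\mathcal A},\bar\Omega_{\mathcal A})$, then every relation returned by Algorithm~\ref{alg:dna} is a true DNA relation of $G$.
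\end{theorem}

\section{Conclusion}

The correctness of DNA learning comes down to the fact that a directed path to $y$ cannot leave $\AN(y)\setminus\AN(S)$. No structure theory of Markov equivalence is needed for it. The CPDAG characterization needs only the Verma--Pearl criterion. We have not revisited the finite-sample bounds or the algorithmic applications of \cite{CDS}.

\begin{thebibliography}{99}\small
\bibitem{AE} A.~P. Armen and R.~J. Evans (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.
\bibitem{BD} S.~Byrne and A.~P. Dawid (2015). Structural Markov graph laws for Bayesian model uncertainty. \emph{Annals of Statistics} 43. arXiv:1403.5689.
\bibitem{CDS} W.~Chen, M.~Drton and A.~Shojaie (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
\bibitem{CH} T.~Claassen and T.~Heskes (2011). A logical characterization of constraint-based causal discovery. \emph{Proc.\ UAI}. arXiv:1202.3711.
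\bibitem{DD} A.~P. Dawid and V.~Didelez (2010). Identifying the consequences of dynamic treatment strategies: a decision-theoretic overview. \emph{Statistics Surveys} 4. arXiv:1010.3425.
\bibitem{Fang} Z.~Fang, Y.~Liu, Z.~Geng, S.~Zhu and Y.~He (2022). A local method for identifying causal relations under Markov equivalence. \emph{Artificial Intelligence} 305. arXiv:2102.12685.
\bibitem{LDLL} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. \emph{Networks} 20, 491--505.
\bibitem{Meek} C.~Meek (1995). Causal inference and causal explanation with background knowledge. \emph{Proc.\ UAI}.
\bibitem{PR} J.~Pearl and J.~Robins (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. \emph{Proc.\ UAI}. arXiv:1302.4977.
\bibitem{R96} T.~Richardson (1996). A discovery algorithm for directed cyclic graphs. \emph{Proc.\ UAI}. arXiv:1302.3599.
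\bibitem{SMR} P.~Spirtes, C.~Meek and T.~Richardson (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In \emph{Computation, Causation, and Discovery}. AAAI Press.
\bibitem{VP} T.~Verma and J.~Pearl (1990). Equivalence and synthesis of causal models. \emph{Proc.\ UAI}.
\bibitem{Zhang} J.~Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence} 172, 1873--1896.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs for the main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:reroute}]
By symmetry, assume $z\in\AN(S\cup y)$, and put $Y=\AN(y)\setminus\AN(S)$. Let $\pi$ be a path from $x$ to $y$ that is open given $S\cup z$. Its non-colliders lie outside $S$, and its colliders lie in $\AN(S\cup z)\subseteq\AN(S)\cup Y$. So if $\pi$ misses $Y$, it is open given $S$.

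Otherwise, follow $\pi$ to its first node $w$ in $Y$, and continue along a directed path from $w$ to $y$. The directed path stays in $Y$, since its nodes are ancestors of $y$ and descendants of $w\notin\AN(S)$. Hence no node is repeated. An interior node before $w$ lies outside $Y$ and keeps its edges from $\pi$, so it is a collider in $\AN(S)$ or a non-collider outside $S$. An interior node from $w$ onward is a non-collider in $Y$, hence outside $S$. The new path is thus open given $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the algorithm records relations for $(x,y,S)$ and $z$, so that $(x,y,S)\in\Omega_{\mathcal A}$ and $(x,y,S\cup z)\in\bar\Omega_{\mathcal A}$. By DNA-faithfulness, $S$ d-separates $x$ and $y$ in $G$. By the Markov property, $S\cup z$ does not. Both statements hold in every $G'\in[G]$ by the definition of $[G]$. Lemma~\ref{lem:reroute} therefore gives $z\notin\AN(G',S\cup\{x,y\})$ for every $G'\in[G]$, which is what was recorded.
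\end{proof}

\subsection{Proofs for the CPDAG characterization}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Choose $G_1\in[G]$ for which $H=\AN(G_1,K)$ has minimum size. Every $w$ with $w\da K$ lies in $H$. Let $\mathcal F$ be the Markov equivalence class of the subgraph of $G_1$ induced on $H$. By the Verma--Pearl criterion, $\mathcal F$ contains the subgraph induced on $H$ by each member of $[G]$. Let $K_0$ be the nonempty set of nodes that are sinks in some $F\in\mathcal F$. It suffices to show that $K_0\subseteq K$ and that $K_0$ comes last in every topological order of every $F\in\mathcal F$.

\emph{$K_0$ lies in $K$.} Given $F\in\mathcal F$, replace the edges of $G_1$ inside $H$ by those of $F$. No arrow enters $H$ from outside. So no cycle arises, and every v-structure either lies inside $H$ or uses only unchanged edges. The new graph thus belongs to $[G]$, and its set of ancestors of $K$ is $\AN(F,K)\subseteq H$. By minimality $\AN(F,K)=H$, so every sink of $F$ lies in $K$.

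\emph{The nodes of $K_0$ have the same neighbors in $H\setminus K_0$.} For $k\in K_0$, looking at a member of $\mathcal F$ in which $k$ is a sink shows that
\begin{equation}\label{eq:middle}
\text{an unshielded triple in $H$ containing $k$ is a v-structure}
\iff k\text{ is its middle node}.
\end{equation}
If $q\in H\setminus K_0$ were adjacent to $k\in K_0$ but not to $k'\in K_0$, then $(q,k,k')$ would be an unshielded triple, as $K$ is a clique. Applying \eqref{eq:middle} to $k$ and to $k'$ would give opposite conclusions.

\emph{$K_0$ comes last.} Take a topological order of any $F\in\mathcal F$, and let $k$ be the first node of $K_0$ in it. Move the rest of $K_0$ to immediately after $k$, and orient all edges by the new order to get a DAG $F'$. Unshielded triples that miss $K_0$ are unchanged. By the previous paragraph, any other unshielded triple contains exactly one node $k'\in K_0$, and replacing $k'$ by $k$ gives an unshielded triple. The former is oriented in $F'$ as the latter is in $F$. By \eqref{eq:middle}, $F'$ and $F$ therefore have the same v-structures, so $F'\in\mathcal F$. The last node of the new order is a sink of $F'$ and hence lies in $K_0$. Thus no node of $H\setminus K_0$ came after $k$ in the original order.
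\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cpdag}]
Write $A=A_{uv}$. We begin with a standard observation (compare \cite[Lemma~1]{Fang}): for every $G'\in[G]$,
\begin{equation}\label{eq:child}
u\in\AN(G',v)\iff u\text{ has a child in $A$ in }G'.
\end{equation}
Indeed, a shortest directed path from $u$ to $v$ is possibly directed, and it is unshielded by acyclicity. Conversely, an unshielded possibly directed path has no collider in $G'$, since the arrows of a v-structure are definite. If its first edge points forward, then all its edges do.

(i) Two non-adjacent nodes of $A$ cannot both be parents of $u$ in $G'$, since their arrows into $u$ would then be definite. So either condition in (i) gives $u\da v$ by \eqref{eq:child}. Conversely, suppose that $u\da v$ and that $A$ is a clique. By \eqref{eq:child}, $A$ is nonempty and $u\da A$. Since $u\notin A$ is adjacent to every node of $A$, Lemma~\ref{lem:clique} gives a definite arrow from $u$ into $A$.

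(ii) If there is no possibly directed path from $u$ to $v$, then $A$ is empty and \eqref{eq:child} gives $u\dna v$. Otherwise take a shortest such path. Suppose it has consecutive nodes $a,b,c$ with $a$ adjacent to $c$. By minimality, $c\to a$ is definite. Apply Lemma~\ref{lem:clique} to $K=\{a,b\}$, noting that $b\da K$ and $c\da K$. If $b\in K_0$, then $c\to b$ is definite. If not, then $K_0=\{a\}$ and $b\to a$ is definite. Neither can occur on a possibly directed path, so the path is unshielded. Its second node thus lies in $A$, and is a child of $u$ in some $G'\in[G]$. By \eqref{eq:child}, $u\dna v$ fails.
\end{proof}

\end{document}
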